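\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.85in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bm}{\mathrm{B}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Up}{\Upsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
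\newcommand{\mf}{\mathfrak{m}}
\newcommand{\pf}{\mathfrak{p}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}}
\DeclareMathOperator{\diver}{div}
\allowdisplaybreaks

\begin{document}

\title{\bf Long-time regularity, synchronization and optimal control of third-grade fluids under strong additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the third-grade fluid equations on the torus $\T^d$, $d=2,3$, with arbitrary moduli $\nu\ge0$, $\alpha_1>0$, $\alpha_2\in\R$, $\beta>0$ and an additive noise of large intensity $\kappa$. The noise is $H^2$-valued and strains the fluid at every point. For $d=3$ its dominant part is assumed independent of one coordinate. We construct an event of probability at least $1-e^{-\kappa^a}$, $a>0$, which depends on the noise alone. On this event, all initial data and controls in a ball whose radius tends to infinity with $\kappa$ generate a unique $H^3$ solution up to the time $e^{\kappa^a}$, and solutions with the same control synchronize at a rate proportional to $\kappa$. For a particular one-mode noise and no force, the three-dimensional solution exists for all times with probability tending to one. When the tracking error is measured on the above event and the control cost is not too small, the velocity tracking problem is strictly convex, and its unique solution is characterized by the first-order optimality condition. Finally, an example shows that the time integral of the squared $H^3$ norm need not have any exponential moment, even for $d=2$.
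\end{abstract}

\noindent{\bf Keywords:} Stochastic third-grade fluids; additive noise; regularization by noise; synchronization; optimal control.

\noindent{\bf Mathematics Subject Classification:} 35R60, 60H15, 60H50, 49K20, 76A05.

\section{Introduction}

Fluids of differential type model liquids, such as polymer solutions and suspensions, whose stress depends nonlinearly on the rate of deformation. For a fluid of third grade, thermodynamics reduces the Cauchy stress to
\[
\mathbb S=-p\,\mathrm I+\nu\A+\alpha_1\A_2+\alpha_2\A^2+\beta|\A|^2\A ,
\]
where $\A=\A(v)=\nabla v+\nabla v^T$ is the strain rate of the velocity $v$ and $\A_2$ is the second Rivlin--Ericksen tensor \cite{FR}. The last term makes the fluid shear thickening: its apparent viscosity is $\nu+\beta|\A|^2$. With $\Up=\mathrm I-\alpha_1\Delta$, a control $f$ and an additive noise, the equations of motion on $\T^d$ are
\begin{equation}\label{eq}
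\left\{\begin{aligned}
&\dd\Up v+\Big\{-\nu\Delta v+(v\cdot\nabla)\Up v+\sum_{j}(\Up v)^j\nabla v^j-(\alpha_1+\alpha_2)\diver\A^2-\beta\diver(|\A|^2\A)\Big\}\dd t\\
&\hspace{6cm}=(f-\nabla p)\,\dd t+\kappa\,\dd W+\kappa'\,\dd W',\\
&\diver v=0,\qquad v(0)=v_0 .
\end{aligned}\right.
\end{equation}
Here $W$ is the dominant noise and $W'$ is a weaker one, which may be absent. Throughout, $\nu\ge0$, $\alpha_1>0$, $\alpha_2\in\R$ and $\beta>0$, with no further restriction.

Kinra and Cipriano \cite{KC} studied the velocity tracking problem for \eqref{eq} on $\T^2$, over a prescribed time interval. A theory of this kind needs a state that remains in $H^3$ until the final time, and a bound on its sensitivity to the control. In three dimensions neither is available, because the global regularity of large solutions is an open problem. The purpose of this article is to show that a strong additive noise supplies both, with high probability. The noise keeps the strain large, and the shear-thickening term turns this strain into viscosity. The proof has three parts.
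\begin{itemize}
\item[i)] After the rescaling $v\sim\kappa^{1/2}$, $t\sim\kappa^{-1}$, only the cubic term and the noise survive. We show that the resulting limit equation obeys $H^4$ bounds over very long times, although it has no smoothing effect and no linear damping.
\item[ii)] The apparent viscosity of the limit equation vanishes wherever the strain does. We show that the strain cannot stay small at any point for a unit of time. This makes the linearized flow contract.
\item[iii)] The contraction persists for \eqref{eq} and for three-dimensional perturbations. It gives regularity, synchronization and the convexity of the control problem.
\end{itemize}

We recall what is known about \eqref{eq}. Regular solutions exist locally in time, and globally for small data \cite{AC,Be}. Busuioc and Iftimie \cite{BI} constructed global $H^2$ solutions for large data and proved their uniqueness when $d=2$. The propagation of higher regularity in the plane is due to Busuioc \cite{Bu}. Stochastic $H^2$ solutions were obtained in \cite{CDG} for $d=2$ and in \cite{AlC} for $d=3$. Tahraoui and Cipriano constructed stochastic $H^3$ solutions up to a stopping time \cite{TC1}, and solved a control problem whose cost is stopped at such a time \cite{TC2}. The approach of \cite{KC} removes the stopping time, for $d=2$, by means of an exponential moment bound for the $H^3$ norm. We do not use that bound, and Proposition \ref{prop:counter} shows that it fails for some of the noises allowed in \cite{KC}.

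The results on the prevention of blow-up by noise in three-dimensional fluids that we know of use multiplicative noise. This may be of linear or superlinear type \cite{GV,BZZ,BK}, or of transport type, as in the work of Flandoli and Luo \cite{FL} and of Agresti \cite{Ag}. Our statements take from \cite{GV,FL} the form ``large data, strong noise, high probability''. Synchronization is known for the stochastic Navier--Stokes equations at large viscosity \cite{Ma}. For a related class of fluids of differential type, a one-point attractor is obtained in \cite{Ki} under small forcing. The idea that additive noise and a cubic term together can be stabilizing goes back to scalar models \cite{CF,CCLR}, where order preservation is available; see also \cite{FGS}. System \eqref{eq} preserves no order. To the best of our knowledge, Theorems \ref{thm:main} and \ref{thm:one} are the first results that give regular three-dimensional third-grade flows on a prescribed time interval for arbitrary large data. They rely on the noise, and they say nothing about the deterministic problem.

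The article is organized as follows. Section \ref{sec:2} fixes the notation and states the results. Section \ref{sec:3} treats the limit equation. In Section \ref{sec:4} we return to \eqref{eq} and prove regularity and synchronization. Section \ref{sec:5} solves the control problem, and Section \ref{sec:6} contains the example on exponential moments.

\section{Notations and auxiliary results}\label{sec:2}

\subsection{Function spaces}
Let $\T^d=(\R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$. We write $\|\cdot\|_p$ for the $L^p$ norm, $(\cdot,\cdot)$ for the $L^2$ product, and $H^j$ for the Sobolev spaces. The subspace of divergence-free vector fields in $H^j$ with zero mean is denoted by $\Hb^j$. We let $\Pc$ be the Leray projection and $\Lambda=(-\Delta)^{1/2}$. The product
\[
(u,w)_V=(u,w)+\tfrac{\alpha_1}{2}(\A(u),\A(w))
\]
defines a norm equivalent to that of $H^1$, and $(u,w)_V=(\Up u,w)$ for $w\in\Hb^1$. On $\Hb^1$ this norm is also equivalent to $\|\A(u)\|_2$. We often use
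\begin{equation}\label{prod}
\|gh\|_{H^i}\le C\|g\|_{H^2}\|h\|_{H^i},\qquad i=0,1,2 .
\end{equation}
Unless stated otherwise, the positive constants $c$ and $C$ depend only on the moduli and on the laws of $W$ and $W'$.

\subsection{Linear and nonlinear operators}
Put $\Ss(\A)=|\A|^2\A$, so that $\Ss'(\A)\E=|\A|^2\E+2(\A:\E)\A$, and define
\[
\F(v)=-\beta\,\Up^{-1}\Pc\diver\Ss(\A(v)).
\]
The operator $\Up^{-1}\Pc\diver$ has order $-1$. Hence $\F$ is a continuous cubic map of $\Hb^j$ for $j\ge3$. For $w\in\Hb^1$,
\begin{equation}\label{Fpos}
(\F(v),w)_V=\tfrac\beta2\big(\Ss(\A(v)),\A(w)\big),\qquad
(\F'(v)w,w)_V\ge\tfrac\beta2\big\||\A(v)|\,\A(w)\big\|_2^2 .
\end{equation}
If $\diver v=0$, the Leibniz rule gives, up to a gradient,
\[
(v\cdot\nabla)\Up v+\sum_j(\Up v)^j\nabla v^j=\Up\big((v\cdot\nabla)v\big)+\alpha_1\diver\mathsf T,\qquad
\mathsf T_{ik}=\sum_j\big(\partial_kv^j\partial_jv^i+\partial_jv^k\partial_jv^i-\partial_kv^j\partial_iv^j\big).
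\]
Moreover, $\Pc((v\cdot\nabla)v)=(v\cdot\nabla)v-\nabla\Delta^{-1}\sum_{i,j}\partial_iv^j\partial_jv^i$. Applying $\Up^{-1}\Pc$ to \eqref{eq}, we therefore obtain
\begin{equation}\label{eq1}
\dd v+\N_1(v)\,\dd t=\Up^{-1}\big(f\,\dd t+\kappa\,\dd W+\kappa'\dd W'\big),
\end{equation}
where $f$ is taken divergence-free with zero mean, and
\[
\N_\eps(v)=\eps\big((v\cdot\nabla)v+\Q(v,v)\big)-\eps^2\nu\,\Up^{-1}\Delta v+\F(v).
\]
Here $\Q(u,w)$ is a Fourier multiplier of order $-1$ applied to $\nabla u\otimes\nabla w$. By \eqref{prod}, for $j=1,2,3$,
\begin{equation}\label{QF}
\begin{gathered}
\|\Q(v,w)\|_{H^j}+\|\Q(w,v)\|_{H^j}\le C\|v\|_{H^3}\|w\|_{H^j},\\
\|\F'(v)w-\F'(u)w\|_{H^j}\le C\big(\|u\|_{H^3}+\|v\|_{H^3}\big)\|v-u\|_{H^3}\|w\|_{H^j}.
\end{gathered}
\end{equation}

\subsection{The noise and the rescaled equation}
Let $W$ and $W'$ be Wiener processes with values in $\Hb^2$ (see \cite{DZ}). They need not be independent. This regularity is implied by the trace condition of \cite{KC}. We impose nothing else on $W'$.

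\begin{hypothesis}\label{hyp}
The dominant noise $W$ satisfies the following conditions.
\begin{itemize}
\item[(H1)] If $d=3$, then $W$ does not depend on $x_3$. It may have three nonzero components.
\item[(H2)] The process $Z=\A(\Up^{-1}W)$ satisfies $\Eb|Z(1,x)|^2>0$ for every $x\in\T^d$.
\end{itemize}
\end{hypothesis}

Condition (H2) holds for every nonzero spatially homogeneous noise. For instance, $W=(\Bm_1\cos x_2+\Bm_2\sin x_2)e_1$, with two independent Brownian motions, satisfies Hypothesis \ref{hyp} in both dimensions.

We solve \eqref{eq1} path by path. Let $v_0\in\Hb^3$, $f\in L^1_{\rm loc}([0,\infty);\Hb^1)$, and let $z=\Up^{-1}(\kappa W+\kappa'W')$, which is continuous in $\Hb^4$. Then $u=v-z$ solves
\[
\partial_tu+\Pc\big(((u+z)\cdot\nabla)u\big)=\mathcal G(t,u)+\Up^{-1}f ,
\]
where, on bounded sets of $\Hb^3$, the map $\mathcal G(t,\cdot)$ is Lipschitz for both the $H^3$ and the $H^1$ norm. The classical energy method for the Euler equations \cite{Ka} thus gives a unique maximal solution $v\in C([0,T^*);\Hb^3)$. Its $H^3$ norm is unbounded if $T^*<\infty$, and it is adapted if $f$ is. We call it \emph{the solution} of \eqref{eq}.

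Set $\eps=\kappa^{-1/2}$, and replace $v(t)$, $f(t)$, $W(t)$ and $W'(t)$ by
\begin{equation}\label{scale}
\eps\,v(\eps^2t),\qquad \eps^3f(\eps^2t),\qquad \eps^{-1}W(\eps^2t),\qquad \eps^{-1}W'(\eps^2t).
\end{equation}
The laws of the noises are unchanged, and \eqref{eq1} becomes the \emph{rescaled equation}
\begin{equation}\label{eqeps}
\dd v+\N_\eps(v)\,\dd t=\Up^{-1}\big(f\,\dd t+\dd W+\tfrac{\kappa'}{\kappa}\,\dd W'\big).
\end{equation}
Its formal limit is the \emph{limit equation}
\begin{equation}\label{lim}
\dd U+\F(U)\,\dd t=\Up^{-1}\dd W,\qquad U(0)=0 .
\end{equation}

Fix $\delta\in(0,\frac12)$. In the original variables, let $\mathcal D_\kappa$ be the set of pairs $(v_0,f)$ such that
\[
\|v_0\|_{H^3}+\sup_{t\ge0}\int_t^{t+1/\kappa}\|f(\tau)\|_{H^1}\,\dd\tau\le\kappa^{\frac12-\delta}.
\]
Any bounded subset of $\Hb^3\times L^2(0,\infty;\Hb^1)$ or of $\Hb^3\times L^\infty(0,\infty;\Hb^1)$ lies in $\mathcal D_\kappa$ for large $\kappa$.

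\subsection{Control problem}
Fix $T>0$, $\lambda>0$, an initial datum $v_0$ and a target field $v_d$, which may be random. The set $\mathcal U_{ad}$ of admissible controls is a nonempty closed convex subset of $L^2(\Omega;L^2(0,T;\Hb^0))$. We assume that each $f\in\mathcal U_{ad}$, extended by zero, satisfies $(v_0,f)\in\mathcal D_\kappa$ almost surely. No compactness is required. For example, when $\kappa$ is large one may take all progressively measurable controls with values in a given closed ball of $L^2(0,T;\Hb^1)$. With the event $\Omega_\kappa$ of Theorem \ref{thm:main} below, we minimize
\begin{equation}\label{cost}
\J(f)=\frac12\,\Eb\Big[\mathbf 1_{\Omega_\kappa}\int_0^T\|v-v_d\|_2^2\,\dd t\Big]+\frac\lambda2\,\Eb\int_0^T\|f\|_2^2\,\dd t
\end{equation}
over $\mathcal U_{ad}$. The event $\Omega_\kappa$ does not depend on the control.

Given a state $v$ and $\psi\in L^2(0,T;\Hb^0)$, let $\mf_\psi$ solve the linearized state equation
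\begin{equation}\label{linz}
\partial_t\mf+\N_1'(v)\mf=\Up^{-1}\psi,\qquad\mf(0)=0 .
\end{equation}
The adjoint state is the element $\pf\in L^2(0,T;\Hb^0)$ determined by the duality relation
\begin{equation}\label{dual}
\int_0^T(\psi,\pf)\,\dd t=\int_0^T(v-v_d,\mf_\psi)\,\dd t\qquad\text{for all }\psi .
\end{equation}
In other words, $\pf$ solves $-\partial_t\Up\pf+\N_1'(v)^*\Up\pf=\Pc(v-v_d)$, $\pf(T)=0$, in the sense of transposition.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $\delta\in(0,\frac12)$, and assume Hypothesis \ref{hyp}. There exist $a,c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there is an event $\Omega_\kappa$, determined by $W$ and $W'$, such that
\[
\Pb(\Omega_\kappa)\ge1-e^{-\kappa^a},
\]
and on which the following assertions hold for $0\le\kappa'\le\kappa^{1-\delta}$ and $T_\kappa=e^{\kappa^a}$.
\begin{itemize}
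\item[(i)] For every $(v_0,f)\in\mathcal D_\kappa$, the solution of \eqref{eq} exists in $C([0,T_\kappa];\Hb^3)$, and
\[
\sup_{t\le T_\kappa}\big\|\kappa^{-1/2}v(t)-U(\kappa t)\big\|_{H^3}\le\kappa^{-\delta/2}.
\]
Here $U$ solves \eqref{lim}, driven by the Wiener process $\kappa^{1/2}W(\cdot/\kappa)$.
\item[(ii)] If $v_1$ and $v_2$ are two such solutions with the same control, then
\[
\|v_1(t)-v_2(t)\|_{H^1}\le e^{-c\kappa t}\|v_1(0)-v_2(0)\|_{H^1},\qquad\kappa^{-1/2}\le t\le T_\kappa .
\]
\end{itemize}
\end{theorem}

For one particular noise, the time horizon can be taken infinite. Let $\phi(x)=(0,\cos x_1,\sin x_1)$, and let $\Bm$ be a real Brownian motion.

\begin{theorem}\label{thm:one}
Let $d=3$, $W=\Bm\phi$, $\kappa'=0$ and $f=0$. Let $\xi$ solve
\[
(1+\alpha_1)\,\dd\xi=-(\nu\xi+2\beta\xi^3)\,\dd t+\kappa\,\dd\Bm,\qquad\xi(0)=0 .
\]
There exist $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $v_0\in\Hb^3$, the following holds with probability at least $1-C(\kappa^{-1/2}\|v_0\|_{H^3})^{c}$. The solution of \eqref{eq} exists for all $t\ge0$, and
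\[
\|v(t)-\xi(t)\phi\|_{H^3}\le\kappa^{1/2}e^{-c\kappa t}.
\]
\end{theorem}

\begin{theorem}\label{thm:control}
In the setting of Theorem \ref{thm:main}, suppose that $T\le T_\kappa$, $\lambda\ge\kappa^{\delta-2}$ and $\|v_d(t)\|_2\le\kappa^{1/2}$ for all $t$, almost surely. Then $\J$ is strongly convex on $\mathcal U_{ad}$ and has exactly one minimizer. A control $\tilde f\in\mathcal U_{ad}$, with adjoint state $\tilde\pf$, is this minimizer if and only if
\begin{equation}\label{opt}
\Eb\int_0^T\big(f-\tilde f,\ \mathbf 1_{\Omega_\kappa}\tilde\pf+\lambda\tilde f\big)\,\dd t\ge0\qquad\text{for all }f\in\mathcal U_{ad}.
\end{equation}
\end{theorem}

\begin{remark}
For $d=2$, no symmetry of the noise is needed. For $d=3$, the initial datum, the control and the weaker noise are genuinely three-dimensional. Condition (H1) serves to make the limit equation planar. We do not know whether \eqref{lim} has global regular solutions without it.
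\end{remark}

The last result shows that exponential moments of the $H^3$ norm are not available in general.

\begin{proposition}\label{prop:counter}
Let $d=2$, $v_0=0$, $f=0$, $\kappa=1$, $\kappa'=0$ and $W=\Bm\,(\cos x_2,0)$. Then, for all $T>0$ and $\hat c>0$,
\[
\Eb\exp\Big(\hat c\int_0^T\|v(t)\|_{H^3}^2\,\dd t\Big)=\infty .
\]
\end{proposition}

This noise satisfies the assumptions of \cite[Theorem 3.2]{KC}, where the above expectation is stated to be finite. The parameter $\varepsilon_*$ in the proof given there depends on the sample path.

\section{The limit equation}\label{sec:3}

In this section Hypothesis \ref{hyp} is in force, $U$ solves \eqref{lim}, and $\A=\A(U)$. Equation \eqref{lim} is an ordinary differential equation in $\Hb^4$ for $U-\Up^{-1}W$, so it has a unique local solution. By (H1), $U$ depends only on $(x_1,x_2)$. We regard such fields as functions on $\T^2$ and use the planar Sobolev embeddings for them.

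\subsection{A dissipation inequality}
For $h\in\R^2$, write $D_hg=g(\cdot+h)-g$ and $D_h^2g=D_hg+D_{-h}g$. For $1<s<\frac32$, put
\[
\dd\mu(h)=|h|^{-2-2s}\dd h,\qquad[g]^4=\int_{\R^2}\|D_hg\|_4^4\,\dd\mu(h).
\]
By Plancherel's theorem there is $c_s>0$ such that
\begin{equation}\label{planch}
(D_h^2g,D_h^2\tilde g)=4(D_hg,D_h\tilde g)-(D_{2h}g,D_{2h}\tilde g),\qquad
\int(D_h^2g,D_h^2\tilde g)\,\dd\mu=c_s(\Lambda^sg,\Lambda^s\tilde g).
\end{equation}

The usual $H^2$ estimate for $U$ just fails to control $\|\A\|_\infty$. We need the cubic term to remain dissipative in a slightly stronger norm. For $s\le1$, the positivity of $(g^3,\Lambda^{2s}g)$ is the Stroock--Varopoulos inequality \cite{Va}, while for $s=2$ it is false \cite{LS}. A perturbation from $s=1$ suffices for us. Its second step is related to the superposition theorem of Mironescu \cite{Mi}.

\begin{lemma}\label{lem:diss}
There exist $s\in(1,\frac32)$ and $c>0$ such that $(|g|^2g,\Lambda^{2s}g)\ge c\,[g]^4$ for all $g\in H^3(\T^2;\R^9)$.
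\end{lemma}

\begin{proof}
The average of $(y\cdot e)^3(\tilde y\cdot e)$ over unit vectors $e$ is a positive multiple of $|y|^2y\cdot\tilde y$. So it is enough to treat scalar functions $g$, which we may take smooth. Let $\mathsf V(y)=|y|y$ and $I=\int\|D_h^2\mathsf V(g)\|_2^2\,\dd\mu$. Both $I$ and $[g]$ are finite.

\step{I}{A lower bound.} For real $p$ and $q$, let
\[
H(p,q)=(p^3-q^3)(p-q)-\tfrac34\big(\mathsf V(p)-\mathsf V(q)\big)^2 .
\]
This equals $\frac14(p-q)^4$ if $pq\ge0$, and $\frac14(p-q)^4-3p^2q^2$ if $pq<0$. Thus $0\le H(p,q)\le\frac14(p-q)^4$. Set $\mathsf H(h)=\int H(g(x+h),g(x))\,\dd x$. By \eqref{planch},
\[
(D_h^2g^3,D_h^2g)=\tfrac34\|D_h^2\mathsf V(g)\|_2^2+4\mathsf H(h)-\mathsf H(2h).
\]
Since $\int\mathsf H(2h)\,\dd\mu=4^s\int\mathsf H(h)\,\dd\mu$, it follows that
\begin{equation}\label{d1}
c_s(g^3,\Lambda^{2s}g)\ge\tfrac34I-\tfrac14(4^s-4)[g]^4 .
\end{equation}

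\step{II}{Control of $[g]$ by $I$.} Let $p<q$, and define $r$ by $2\mathsf V(r)=\mathsf V(p)+\mathsf V(q)$. We claim that $r$ lies in the middle half of $[p,q]$. By symmetry and scaling, we may assume $q=1$ and $p=1-\ell$ with $0<\ell\le2$. The increment of $\mathsf V$ over either outer quarter of $[p,q]$ is at most $\ell/2-\ell^2/16$. The total increment is $2\ell-\ell^2$ for $\ell\le1$, and $1+(\ell-1)^2$ for $\ell\ge1$. In both cases it is at least $\ell-\ell^2/8$; in the second case the difference is $(3\ell-4)^2/8$. This proves the claim. Consequently,
\[
(q-r)^4+(r-p)^4\le\tfrac{82}{256}(q-p)^4 .
\]
Take for $p$ and $q$ the values $g(x\pm h)$. Then $|g(x)-r|^2\le2|\mathsf V(g(x))-\mathsf V(r)|=|D_h^2\mathsf V(g)(x)|$. Since $\frac{82}{256}<\frac13$, Young's inequality gives an absolute constant $C_0$ such that
\[
|D_hg|^4+|D_{-h}g|^4\le\tfrac13|g(\cdot+h)-g(\cdot-h)|^4+C_0|D_h^2\mathsf V(g)|^2 .
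\]
Integrating, we get $2[g]^4\le\frac134^s[g]^4+C_0I$. Hence $[g]^4\le3C_0I$ whenever $4^s\le5$. By \eqref{d1}, the lemma holds for $s$ close enough to $1$.
\end{proof}

We fix such an $s$ and put $\gamma=(s-1)/2$. The quantity $[\,\cdot\,]$ is the seminorm of $W^{s/2,4}(\T^2)$, and $\A$ has zero mean. Multipliers of order zero are bounded on $C^\gamma$. Therefore
\begin{equation}\label{holder}
\|\A\|_{C^\gamma}\le C[\A],\qquad\|\A(\F(U))\|_\infty\le C[\A]^3 .
\end{equation}
Let $\|u\|_{(s)}=\|\Lambda^su\|_V$, which is equivalent to $\|\A(u)\|_{H^s}$. For integers $n\ge0$ and $t\in[n,n+1]$, define
\[
z_n(t)=\Up^{-1}(W(t)-W(n)),\quad\zeta_n=1+\sup_{[n,n+1]}\|z_n\|_{H^4},\quad
Y_n=\|U(n)\|_{(s)}^2,\quad\Ec_n=\int_n^{n+1}[\A]^4\,\dd t .
\]
The variables $\zeta_n$ are independent and identically distributed. They have Gaussian tails by Fernique's theorem.

\begin{lemma}\label{lem:energy}
The solution $U$ is global, and there are constants $c_1,C_1>0$ such that
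\begin{equation}\label{energy}
Y_{n+1}+c_1\Ec_n\le Y_n+C_1\zeta_n^4,\qquad\sup_{[n,n+1]}\|U\|_{(s)}^2\le C(Y_n+\zeta_n^4).
\end{equation}
\end{lemma}

\begin{proof}
On $[n,n+1]$, the field $u=U-z_n$ solves $\partial_tu=-\F(U)$. Since $2s+1\le4$, we obtain from \eqref{Fpos}, Lemma \ref{lem:diss} and \eqref{holder}
\begin{equation}\label{e1}
\frac{\dd}{\dd t}\|u\|_{(s)}^2=-\beta\big(\Ss(\A),\Lambda^{2s}\A\big)+\beta\big(\Ss(\A),\Lambda^{2s}\A(z_n)\big)\le-c[\A]^4+C\zeta_n^4 .
\end{equation}
This gives the second estimate in \eqref{energy}, and hence a bound for $\|\A\|_\infty$, as long as $U$ exists. The tame estimate $\|\F(U)\|_{H^4}\le C\|\A\|_\infty^2\|U\|_{H^4}$ and Gronwall's lemma then show that $U$ is global.

Next, moving all the powers of $\Lambda$ in the cross term onto $z_n$, we have
\[
Y_{n+1}\le\|u(n+1)\|_{(s)}^2+C\zeta_n\|u(n+1)\|_V+C\zeta_n^2 .
\]
Moreover,
\[
\|u(n+1)\|_V\le\int_n^{n+1}\big(\|u\|_V+\|\F(U)\|_V\big)\dd t\le C\big(\Ec_n^{1/4}+\zeta_n+\Ec_n^{3/4}\big).
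\]
Integrating \eqref{e1} and using Young's inequality, we obtain the first estimate.
\end{proof}

\subsection{Non-degeneracy of the strain}
Let $\mu_0=\Eb\zeta_0^4$. We fix $K$ so large that
\begin{equation}\label{K}
c_1K\ge10\,C_1\mu_0,\qquad\Pb(\zeta_0>K)\le\tfrac1{20}.
\end{equation}
The next lemma rests on the fact that a drift of bounded variation cannot cancel a Brownian path. This is the principle behind the lemma of Norris \cite{No}.

\begin{lemma}\label{lem:nondeg}
There are almost surely positive random variables $\Gamma_n$, each the same function of the path $z_n(n+\cdot)$, such that
\[
\Ec_n\le K\quad\Longrightarrow\quad\int_n^{n+1}|\A(t,x)|^2\,\dd t\ge\Gamma_n\ \text{ for all }x .
\]
\end{lemma}

\begin{proof}
If $\Ec_n\le K$, then by \eqref{holder} the total variation of $t\mapsto\A(t,x)-Z(t,x)$ on $[n,n+1]$ is at most $K'=CK^{3/4}$. So we may define
\[
\Gamma_n=\inf_{x,\,g}\int_n^{n+1}|Z(t,x)-Z(n,x)+g(t)|^2\,\dd t ,
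\]
where $g$ ranges over the matrix-valued functions of total variation at most $K'$. This is a continuous function of the path. By Helly's theorem and the compactness of $\T^2$, the infimum is attained. If $\Gamma_n=0$, the continuous function $Z(\cdot,x)$ therefore has bounded variation on $[n,n+1]$ for some $x$. Its quadratic variation is then zero.

We show that this almost surely happens for no $x$. The process $Z$ is a Wiener process in the Hilbert space $H^2(\T^2)$. Let $\Delta_iZ$ be its increments along the dyadic partition of $[n,n+1]$ of mesh $2^{-k}$. The tensor $\sum_i\Delta_iZ\otimes\Delta_iZ$ has mean $\Eb[Z(1)\otimes Z(1)]$, and variance at most $C2^{-k}$ in the Hilbert--Schmidt norm. So it converges almost surely to its mean. Point evaluations are continuous on $H^2(\T^2)$. Hence, almost surely, $\sum_i|\Delta_iZ(x)|^2\to\Eb|Z(1,x)|^2$ for all $x$ simultaneously. The limit is positive by (H2).
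\end{proof}

Choose $\Gamma_*>0$ with $\Pb(\Gamma_0<\Gamma_*)\le\frac1{20}$. Let $I_n$ be the indicator of the event $\{\zeta_n\le K,\ \Gamma_n\ge\Gamma_*\}$. The pairs $(\zeta_n,I_n)$ are independent and identically distributed, and $\Pb(I_n=1)\ge\frac9{10}$. We call $n$ \emph{good} if $I_n=1$ and $\Ec_n\le K$.

\subsection{The linearized limit equation}
We consider the equation
\begin{equation}\label{lin}
\partial_tw+(b\cdot\nabla)w+\F'(U)w=R,
\end{equation}
where $b$ is continuous in time with values in $\Hb^3$. The fields $w$, $b$ and $R$ are defined on $\T^d$ and may depend on all coordinates.

\begin{lemma}\label{lem:contr}
There are constants $\vartheta\in(0,1)$ and $b_*>0$ with the following property. Let $w$, continuous in $\Hb^1$, solve \eqref{lin} on $[n,t]\subset[n,n+1]$, with $\|b\|_\infty\le b_*$ and $R\in L^1(n,t;H^1)$. Put
\[
\rho(t)=\int_n^t\big(\|R\|_{H^1}+\|\nabla b\|_\infty\|w\|_V\big)\dd\tau .
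\]
Then $\|w(t)\|_V\le\|w(n)\|_V+C\rho(t)$. If $n$ is good and $t=n+1$, then
\[
\|w(n+1)\|_V\le\vartheta\|w(n)\|_V+C\rho(n+1).
\]
\end{lemma}

\begin{proof}
The strain $\E=\A(w)$ satisfies
\[
\partial_t\E+(b\cdot\nabla)\E=-\A(\F'(U)w)+R_1,\qquad\|R_1\|_2\le C\big(\|R\|_{H^1}+\|\nabla b\|_\infty\|w\|_V\big).
\]
Thus $w$ and $\E$ solve transport equations with a Lipschitz, divergence-free drift and with sources in $L^1_tL^2_x$. They are given by integration along the measure-preserving flow $\Psi_t$ of $b$, started at time $n$. In particular, \eqref{Fpos} gives
\begin{equation}\label{basic}
\frac{\dd}{\dd t}\|w\|_V^2+\beta\big\||\A|\E\big\|_2^2\le C\big(\|R\|_{H^1}+\|\nabla b\|_\infty\|w\|_V\big)\|w\|_V .
\end{equation}
The first assertion follows.

Now let $n$ be good. Write $\rho=\rho(n+1)$ and $D=\int_n^{n+1}\||\A|\E\|_2^2\,\dd t$. From \eqref{basic} and the first assertion,
\begin{equation}\label{c1}
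\|w(n+1)\|_V^2+\beta D\le\|w(n)\|_V^2+C\rho\big(\|w(n)\|_V+\rho\big).
\end{equation}
We have $\|\A(\F'(U)w)\|_2\le C\|\A\|_\infty\||\A|\E\|_2$ and $\int_n^{n+1}\|\A\|_{C^\gamma}^4\,\dd t\le CK$. Hence, for $t\in[n,n+1]$,
\[
\|\E(t,\Psi_t)-\E(n)\|_2\le C\big(D^{1/2}+\rho\big).
\]
Since $|\Psi_t(x)-x|\le b_*$, the H\"older bound on $\A$ and Lemma \ref{lem:nondeg} show, for $b_*$ small enough, that
\[
\int_n^{n+1}|\A(t,\Psi_t(x))|^2\,\dd t\ge\tfrac14\Gamma_*\qquad\text{for all }x .
\]
Multiply this by $|\E(n,x)|^2$, integrate in $x$, and replace $\E(n)$ by $\E(t,\Psi_t)$. We find
\[
\tfrac14\Gamma_*\|\E(n)\|_2^2\le2D+C(D+\rho^2)\int_n^{n+1}\|\A\|_\infty^2\,\dd t\le C(D+\rho^2).
\]
So $D\ge c\|w(n)\|_V^2-\rho^2$. Inserting this in \eqref{c1} proves the second assertion.
\end{proof}

We set $\vartheta_n=\vartheta$ if $n$ is good, and $\vartheta_n=1$ otherwise.

\subsection{A priori estimates over long times}
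Good intervals are frequent when $Y_n$ is moderate, and $Y_n$ is moderate when good intervals are frequent. We break this circle by comparing $Y_n$ with a reflected random walk, as in Lindley's recursion for queues \cite{Li}.

\begin{proposition}\label{prop:long}
There are constants $m,L_0\ge1$ with the following property. For every integer $N\ge1$ and every $L\ge L_0$, there is an event of probability at least $1-CNe^{-cL^{1/5}}$ on which
\begin{equation}\label{long}
\sup_{t\le N}\|U(t)\|_{H^4}\le L^m,\qquad
\prod_{i=n}^{n+k-1}\vartheta_i\le\min\{1,e^{CL-ck}\}\quad\text{for }0\le n<n+k\le N .
\end{equation}
\end{proposition}

\begin{proof}
The proof is divided into four steps.

\step{I}{A recursion for $Y_n$.} Let $n$ be good, and let $u=U-z_n$. The field $w=D_h^2u$ solves \eqref{lin} with $b=0$ and
\[
R=\F'(U)D_h^2U-D_h^2\F(U)-\F'(U)D_h^2z_n .
\]
Taylor's formula for $\Ss$ gives
\[
\|R\|_{H^1}\le C\|\A\|_\infty\|D_h\A\|_4^2+C\|\A\|_\infty^2\|D_h^2z_n\|_V .
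\]
The norm of the right-hand side in $L^2(\dd\mu)$ is at most $C[\A]^3+C[\A]^2\zeta_n$. We apply Lemma \ref{lem:contr} for each $h$, and use Minkowski's inequality and \eqref{planch}. Since $\Ec_n\le K$ and $\zeta_n\le K$, we obtain $Y_{n+1}^{1/2}\le\vartheta Y_n^{1/2}+C$. Hence there is a constant $Y_*$ such that
\[
Y_{n+1}\le\max\{Y_n-c_1K,\ Y_*\}\qquad\text{for good }n .
\]
If $n$ is not good, then $I_n=0$ or $\Ec_n>K$, and we use \eqref{energy}. In all cases,
\[
Y_{n+1}\le\max\{Y_n+X_n,\ Y_*\},\qquad X_n=C_1\zeta_n^4-c_1KI_n .
\]
As $Y_0=0$, induction gives
\begin{equation}\label{lindley}
Y_n\le Y_*+\max_{0\le l\le n}\sum_{i=l}^{n-1}X_i .
\end{equation}

\step{II}{The event.} We require that, for all $0\le n<n+k\le N$,
\begin{equation}\label{event}
\sum_{i=n}^{n+k-1}\zeta_i^4\le2\mu_0k+L,\qquad\sum_{i=n}^{n+k-1}(1-I_i)\le\frac k5+L .
\end{equation}
Fix $n$ and $k$. The probability that one of the $k$ variables $\zeta_i^4$ exceeds $(k+L)^{2/5}$ is at most $Ck\,e^{-c(k+L)^{1/5}}$. Hoeffding's inequality, applied to the variables truncated at this level and to the $I_i$, then shows that \eqref{event} fails with probability at most $Ck\,e^{-c(k+L)^{1/5}}$. Summing over $n$ and $k$, we obtain the stated bound. From now on we assume \eqref{event}.

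\step{III}{The number of good intervals.} By \eqref{K} and \eqref{event}, every sum in \eqref{lindley} is at most $CL$. So $Y_n\le CL$ for $n\le N$. Also $\zeta_n^4\le CL$, and \eqref{energy} gives
\begin{equation}\label{Hs}
\sup_{t\le N}\|\A(t)\|_{H^s}^2\le CL .
\end{equation}
Summing the first inequality in \eqref{energy}, we get
\[
c_1\sum_{i=n}^{n+k-1}\Ec_i\le CL+2C_1\mu_0k\le CL+\frac{c_1K}{5}\,k .
\]
Thus at most $k/5+CL$ of these indices have $\Ec_i>K$. By \eqref{event}, at least $3k/5-CL$ of them are good. This proves the second estimate in \eqref{long}.

\step{IV}{The $H^4$ bound.} Let $\sigma$ be a multi-index with $|\sigma|=3$, and let $\eta=(s-1)/(3-s)\in(0,1)$. We use the planar embeddings $H^{2/3}\subset L^6$ and $H^{1/3}\subset L^3$, and interpolate between $H^s$ and $H^3$. This gives
\[
\|\partial^\sigma\Ss(\A)-\Ss'(\A)\partial^\sigma\A\|_2\le C\|\A\|_\infty\|\nabla\A\|_6\|\nabla^2\A\|_3+C\|\nabla\A\|_6^3\le C\|\A\|_{H^s}^{2+\eta}\|\A\|_{H^3}^{1-\eta}.
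\]
Put $\mathcal X=\sup_{t\le N}\|U(t)\|_{H^4}$, which is finite. On $[n,n+1]$, the field $w=\partial^\sigma(U-z_n)$ solves \eqref{lin} with $b=0$. By \eqref{Hs}, its source satisfies $\|R\|_{H^1}\le CL^2(1+\mathcal X^{1-\eta})$. Lemma \ref{lem:contr} yields
\[
\|\partial^\sigma U(n+1)\|_V\le\vartheta_n\|\partial^\sigma U(n)\|_V+CL^2(1+\mathcal X^{1-\eta}),
\]
and the same bound, with $1$ in place of $\vartheta_n$, at intermediate times. Since $\sum_{k\ge0}\min\{1,e^{CL-ck}\}\le CL$, iteration gives $\mathcal X\le CL^3(1+\mathcal X^{1-\eta})$. Hence $\mathcal X\le L^{4/\eta}$ for large $L$.
\end{proof}

\section{Existence and stability of solutions of the state equation}\label{sec:4}

We work in the rescaled variables \eqref{scale}. With $m$ from Proposition \ref{prop:long}, we set
\[
M=\kappa^{\delta/30},\qquad L=M^{1/m},\qquad a=\frac{\delta}{180m},\qquad N=\lceil\kappa e^{\kappa^a}\rceil .
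\]
Thus $\kappa^a=L^{1/6}$, $L\le M$ and $\eps\le\kappa^{-\delta}=M^{-30}$. We always take $\kappa$ large, depending on $\delta$.

Let $y_1$ be the Ornstein--Uhlenbeck process defined by $\dd y_1+y_1\,\dd t=\Up^{-1}\dd W'$, $y_1(0)=0$. By Fernique's theorem on unit intervals, $\sup_{t\le N}\|y_1\|_{H^4}\le L$ with probability at least $1-CNe^{-cL^2}$. We define $\Omega_\kappa$ as the intersection of this event with that of Proposition \ref{prop:long}. Then $\Pb(\Omega_\kappa)\ge1-e^{-\kappa^a}$. On $\Omega_\kappa$, with $y=(\kappa'/\kappa)y_1$,
\begin{equation}\label{Uy}
\sup_{t\le N}\|U\|_{H^4}\le M,\qquad\sup_{t\le N}\|y\|_{H^4}\le M^{-29}.
\end{equation}
The arguments of the next two subsections are deterministic and take place on $\Omega_\kappa$.

\subsection{Linear estimates}

\begin{lemma}\label{lem:lin}
There are constants $c_2,C_2>0$ such that the following holds with $\Phi(t)=\min\{1,e^{C_2L-c_2t}\}$. Let $j\in\{1,2,3\}$ and $N'\le N$. Let $w\in C([0,N'];\Hb^j)$ solve \eqref{lin}, where
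\[
\|b\|_{H^3}\le M^{-10},\qquad\|R\|_{H^j}\le r+M^{-10}\|w\|_{H^j},\qquad r\in L^1(0,N').
\]
Then, for $t\le N'$,
\begin{equation}\label{kernel}
\|w(t)\|_{H^j}\le CM^{4(j-1)}\Big(\Phi(t)\|w(0)\|_{H^j}+\int_0^t\Phi(t-\tau)\,r(\tau)\,\dd\tau\Big).
\end{equation}
Moreover, $\int_0^\infty\Phi\,\dd t\le CM$.
\end{lemma}

\begin{proof}
For $|\sigma|\le j-1$, the field $\partial^\sigma w$ solves \eqref{lin} with the source
\[
\partial^\sigma R-[\partial^\sigma,b\cdot\nabla]w-[\partial^\sigma,\F'(U)]w .
\]
The commutators vanish for $\sigma=0$. Otherwise, the Leibniz rule and \eqref{prod} give
\begin{equation}\label{comm}
\|[\partial^\sigma,b\cdot\nabla]w\|_{H^1}\le C\|b\|_{H^3}\|w\|_{H^j},\qquad
\|[\partial^\sigma,\F'(U)]w\|_{H^1}\le C\|U\|_{H^4}^2\|w\|_{H^{|\sigma|}} .
\end{equation}
The second commutator is of lower order, and we make it small by a weight. Define
\begin{equation}\label{tn}
\tn{w}=\sum_{|\sigma|\le j-1}\Theta^{-|\sigma|}\|\partial^\sigma w\|_V
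\end{equation}
with $\Theta=M^4$. Then $\tn w\le C\|w\|_{H^j}$, and $\|w\|_{H^i}\le C\Theta^{i-1}\tn w$ for $1\le i\le j$. Therefore the weighted sum of the $H^1$ norms of the sources, together with the terms $\|\nabla b\|_\infty\|\partial^\sigma w\|_V$, is at most $Cr+CM^{-2}\tn w$. Lemma \ref{lem:contr} and Gronwall's lemma give
\[
\tn{w(t)}\le C\tn{w(n)}+C\int_n^tr\,\dd\tau\quad\text{for }t\in[n,n+1],
\]
and then
\[
\tn{w(n+1)}\le(\vartheta_n+CM^{-2})\tn{w(n)}+C\int_n^{n+1}r\,\dd\tau .
\]
For large $\kappa$ we have $\vartheta_n+CM^{-2}\le e^{1/L}\vartheta_n$. By \eqref{long}, a product of $k$ consecutive factors is at most $e^{k/L}\min\{1,e^{CL-ck}\}$. This is at most $C\Phi(k)$ for suitable $c_2$ and $C_2$. Iteration proves \eqref{kernel}. The last assertion holds because $L\le M$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $v_1,v_2\in C([0,N'];\Hb^3)$ satisfy $\|v_i-U\|_{H^3}\le M^{-15}$, and put
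\[
\mathcal L=\int_0^1\N_\eps'\big(v_2+\theta(v_1-v_2)\big)\,\dd\theta .
\]
Let $j\in\{1,2\}$ and $g\in L^1(0,N';H^j)$. If $w\in C([0,N'];\Hb^j)$ solves $\partial_tw+\mathcal Lw=g$, then \eqref{kernel} holds with $r=\|g\|_{H^j}$.
\end{lemma}

\begin{proof}
Let $\bar v=(v_1+v_2)/2$ and $b=\eps\bar v$, so that $\|b\|_{H^3}\le2M^{-29}$. We have $\|(w\cdot\nabla)\bar v\|_{H^j}\le CM\|w\|_{H^j}$ for $j=1,2$. Together with \eqref{QF}, this gives
\[
\|\mathcal Lw-(b\cdot\nabla)w-\F'(U)w\|_{H^j}\le C\big(\eps M+M\cdot M^{-15}\big)\|w\|_{H^j}\le M^{-10}\|w\|_{H^j}.
\]
So Lemma \ref{lem:lin} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
In the rescaled variables, $(v_0,f)\in\mathcal D_\kappa$ implies
\[
\|v_0\|_{H^3}\le M^{-30},\qquad\int_n^{n+1}\|f\|_{H^1}\,\dd t\le M^{-30}\quad\text{for all }n .
\]
Let $v$ be the maximal solution of \eqref{eqeps}. The field $w=v-U-y$ solves \eqref{lin} with $b=\eps v$ and
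\[
R=\Up^{-1}f+y-\eps(v\cdot\nabla)(U+y)-\eps\Q(v,v)+\eps^2\nu\Up^{-1}\Delta v-\big(\F(v)-\F(U)-\F'(U)w\big).
\]
Consider an interval $[0,N']$, with $N'\le N$, on which $v$ exists and $\|w\|_{H^3}\le M^{-16}$. There $\|v\|_{H^3}\le2M$ and $\|b\|_{H^3}\le M^{-10}$. By \eqref{QF} and \eqref{Uy},
\[
\|R\|_{H^3}\le C\|f\|_{H^1}+C\eps M^2+CM^2\|y\|_{H^3}+CM\|w+y\|_{H^3}^2\le C\|f\|_{H^1}+CM^{-27}.
\]
Lemma \ref{lem:lin} with $j=3$ now gives
\[
\sup_{t\le N'}\|w\|_{H^3}\le CM^8\big(M^{-30}+M\cdot M^{-27}\big)\le CM^{-18}.
\]
For large $\kappa$ this strictly improves the assumed bound. By continuity and the blow-up criterion, $v$ exists on $[0,N]$, and
\begin{equation}\label{close}
\sup_{t\le N}\|v-U\|_{H^3}\le M^{-15}=\kappa^{-\delta/2}.
\end{equation}
This is assertion (i).

For (ii), the difference $w=v_1-v_2$ solves $\partial_tw+\mathcal Lw=0$. By \eqref{close} and Lemma \ref{lem:stab},
\[
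\|w(t)\|_{H^1}\le Ce^{C_2L-c_2t}\|w(0)\|_{H^1}.
\]
Since $L\le\kappa^{1/60}$, the factor on the right is at most $e^{-c_2t/2}$ for $t\ge\kappa^{1/2}$. Returning to the original variables, we obtain (ii). \qed

\subsection{Proof of Theorem \ref{thm:one}}
The field $\phi$ satisfies $-\Delta\phi=\phi$, $|\phi|=1$, $|\A(\phi)|^2=2$ and $\diver\A(\phi)^2=0$. Also, $\phi\cdot\nabla$ annihilates functions of $x_1$. Hence $\xi\phi$ solves \eqref{eq} with zero initial datum. In the rescaled variables,
\[
(1+\alpha_1)\,\dd\xi=-(\eps^2\nu\xi+2\beta\xi^3)\,\dd t+\dd\Bm .
\]

\step{I}{A differential inequality.} The field $w=v-\xi\phi$ solves \eqref{lin} with $\xi\phi$ in place of $U$, with $b=\eps v$, and with
\[
\|R\|_{H^3}\le C\big(\eps|\xi|+\eps\|w\|_{H^3}+\eps^2+|\xi|\|w\|_{H^3}+\|w\|_{H^3}^2\big)\|w\|_{H^3}.
\]
The estimates \eqref{basic} and \eqref{comm} remain valid for this reference field. Because $|\A(\xi\phi)|^2=2\xi^2$, the dissipation in \eqref{basic} is at least $c\xi^2\|w\|_V^2$, and likewise for the derivatives of $w$. The second commutator in \eqref{comm} also carries the factor $\xi^2$. It is therefore absorbed if we use the norm \eqref{tn} with $j=3$ and a large constant $\Theta$. After Young's inequality, we obtain
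\begin{equation}\label{ode}
\frac{\dd}{\dd t}\tn w\le\big(-c\,\xi^2+C\eps^2+C\tn w^2\big)\tn w .
\end{equation}

\step{II}{A lower bound for $\int\xi^2$.} It\^o's formula for $1-e^{-\xi^2}$ gives
\[
1\ge ct-C\int_0^t\xi^2\,\dd\tau+\mathsf M_t ,
\]
where $\mathsf M$ is a continuous martingale with $\langle\mathsf M\rangle_t\le C\int_0^t\xi^2\,\dd\tau$. Let $k>0$. With probability at least $1-e^{-k}$, we have $-\mathsf M_t\le\frac12\langle\mathsf M\rangle_t+k$ for all $t\ge0$. On this event,
\[
\int_0^t\xi^2\,\dd\tau\ge ct-C(1+k)\qquad\text{for all }t\ge0 .
\]

\step{III}{Conclusion.} By Step II and \eqref{ode}, there are constants $c_3,C_3,\rho_0>0$ such that, for small $\eps$ and on the above event,
\[
\tn{w(t)}\le e^{C_3(1+k)-c_3t}\tn{w(0)}\qquad\text{as long as }\tn w\le\rho_0 .
\]
We take $\rho_0$ so small that $\tn w\le\rho_0$ implies $\|w\|_{H^3}\le1$. We may assume $w(0)\ne0$, and we define $k$ by $e^{C_3(1+k)}\tn{w(0)}=\rho_0/2$. Then
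\[
e^{-k}\le C\big(\kappa^{-1/2}\|v_0\|_{H^3}\big)^{1/C_3}.
\]
If $k\le0$, there is nothing to prove. Otherwise, with probability at least $1-e^{-k}$, the solution is global and $\|w(t)\|_{H^3}\le e^{-c_3t}$. Returning to the original variables completes the proof. \qed

\section{Existence of optimal control and optimality condition}\label{sec:5}

In this section we prove Theorem \ref{thm:control}. We use the rescaled variables, and we rescale $v_d$ in the same way as $v$. Then $\|v_d\|_2\le1$, and
\[
\J(f)=\frac12\,\Eb\Big[\mathbf 1_{\Omega_\kappa}\int_0^{\kappa T}\|v-v_d\|_2^2\,\dd t\Big]+\frac{\lambda\kappa^2}{2}\,\Eb\int_0^{\kappa T}\|f\|_2^2\,\dd t,\qquad\lambda\kappa^2\ge M^{30}.
\]
Let $f^0,f^1\in\mathcal U_{ad}$ and $\psi=f^1-f^0$. For $\theta\in[0,1]$, let $v^\theta$ be the state associated with $f^\theta=f^0+\theta\psi$. We write $\|\psi\|$ for the norm in $L^2(0,\kappa T;L^2)$, and we argue on $\Omega_\kappa$.

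All these states satisfy \eqref{close}. Lemma \ref{lem:stab} with $j=2$ and Young's convolution inequality give
\begin{equation}\label{lip}
\|v^\theta-v^0\|_{L^2(0,\kappa T;H^2)}\le CM^5\theta\|\psi\| .
\end{equation}
We also need a bound on the second derivative of $\N_\eps$. By the embeddings $H^1\subset L^4$ and $H^2\subset L^\infty$,
\begin{equation}\label{second}
\|\N_\eps''(v)(w,w)\|_{H^1}\le CM\|w\|_{H^2}^2\qquad\text{whenever }\|v\|_{H^3}\le2M .
\end{equation}

\subsection{Convexity and existence of a unique optimal control}
The field $\bar v=(1-\theta)v^0+\theta v^1$ also satisfies \eqref{close}. The difference $\chi=v^\theta-\bar v$ vanishes at $t=0$ and solves
\[
\partial_t\chi+\N_\eps(v^\theta)-\N_\eps(\bar v)=(1-\theta)\N_\eps(v^0)+\theta\N_\eps(v^1)-\N_\eps(\bar v).
\]
By \eqref{second}, the $H^1$ norm of the right-hand side is at most $CM\theta(1-\theta)\|v^1-v^0\|_{H^2}^2$. Lemma \ref{lem:stab} with $j=1$ and \eqref{lip} give
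\[
\|\chi\|_{L^1(0,\kappa T;H^1)}\le CM^{12}\theta(1-\theta)\|\psi\|^2 .
\]
Next, $\|v^\theta-v_d\|_2\le CM$, and
\[
\tfrac12\|v^\theta-v_d\|_2^2\le\tfrac12\|\bar v-v_d\|_2^2+\|v^\theta-v_d\|_2\|\chi\|_2 .
\]
Using the convexity of the squared norm and taking expectations, we arrive at
\[
\J(f^\theta)\le(1-\theta)\J(f^0)+\theta\J(f^1)-\theta(1-\theta)\Big(\tfrac12M^{30}-CM^{13}\Big)\Eb\|\psi\|^2 .
\]
So $\J$ is strongly convex for large $\kappa$. It is continuous on $\mathcal U_{ad}$ by \eqref{lip}. Since $\mathcal U_{ad}$ is a nonempty closed convex subset of a Hilbert space, $\J$ has exactly one minimizer.

\subsection{A necessary and sufficient optimality condition}
The operator $\N_\eps'(v^0)$ is the sum of the projected transport operator $\eps\Pc(v^0\cdot\nabla)$ and an operator bounded on $\Hb^1$ and on $\Hb^2$. By the standard linear theory \cite{Ka}, the rescaled form of \eqref{linz} thus has a unique solution $\mf_\psi\in C([0,\kappa T];\Hb^2)$ for every $\psi\in L^2(0,\kappa T;\Hb^0)$. Lemma \ref{lem:stab} with $v_1=v_2=v^0$ shows that the map $\psi\mapsto\mf_\psi$ is bounded on $L^2(0,\kappa T;\Hb^0)$, uniformly on $\Omega_\kappa$. By the Riesz theorem, \eqref{dual} therefore defines a unique adjoint state $\pf^0$, which is bounded on $\Omega_\kappa$.

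The remainder $v^\theta-v^0-\theta\mf_\psi$ solves the linearized equation with the source
\[
-\big(\N_\eps(v^\theta)-\N_\eps(v^0)-\N_\eps'(v^0)(v^\theta-v^0)\big).
\]
Hence \eqref{lip}, \eqref{second} and Lemma \ref{lem:stab} give
\[
\|v^\theta-v^0-\theta\mf_\psi\|_{L^1(0,\kappa T;H^1)}\le CM^{12}\theta^2\|\psi\|^2 .
\]
We expand the cost, return to the original variables, and use \eqref{dual}. For fixed $\kappa$, the result is
\[
\J(f^\theta)=\J(f^0)+\theta\,\Eb\int_0^T\big(f^1-f^0,\ \mathbf 1_{\Omega_\kappa}\pf^0+\lambda f^0\big)\,\dd t+O(\theta^2).
\]
A convex function attains its minimum at $f^0$ exactly when all its one-sided derivatives there in admissible directions are nonnegative. This is condition \eqref{opt}, and Theorem \ref{thm:control} is proved. \qed

\section{On the exponential moments of the \texorpdfstring{$H^3$}{H3} norm}\label{sec:6}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
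We use the original variables, and constants may now depend on $T$. The solution is global by the pathwise argument of \cite{KC}. By uniqueness, it inherits the symmetries of the noise. Thus $v=(u(t,x_2),0)$ with $u$ even, and $q=\partial_2u$ is odd. For such a flow the quadratic terms in \eqref{eq} are gradients. Denoting $\partial_2$ by a prime, we have
\begin{equation}\label{shear}
u-\alpha_1q'=\int_0^t(\nu q+2\beta q^3)'\,\dd\tau+\Bm(t)\cos x_2 .
\end{equation}
For large $R$, consider the event $\{\sup_{t\le T}|\Bm(t)-Rt|\le1\}$. By the Cameron--Martin formula, its probability is at least $ce^{-R^2T/2}$. We work on this event.

The function $\tilde u=u-(1+\alpha_1)^{-1}(\Bm(t)-Rt)\cos x_2$ solves
\[
\partial_t\Up\tilde u=(\nu q+2\beta q^3)'+R\cos x_2 ,
\]
and $|\tilde u'-q|\le1$. Testing with $\tilde u$ gives
\[
\frac{\dd}{\dd t}(\Up\tilde u,\tilde u)\le-c\|q\|_4^4+CR\big(1+\|q\|_4\big)\le CR^{4/3}.
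\]
Hence $\|u\|_\infty\le C\|q\|_2\le CR^{2/3}$ on $[0,T]$.

At $x_2=0$ we have $q=0$, so the cubic term drops out of \eqref{shear}:
\[
\alpha_1q'(t,0)+\nu\int_0^tq'(\tau,0)\,\dd\tau=u(t,0)-\Bm(t)=-Rt+O(R^{2/3}).
\]
Integration in time gives $\int_0^T|q'(t,0)|\,\dd t\ge cR$. On the other hand,
\[
\|q'\|_\infty\le C\|q\|_2^{1/4}\|q''\|_2^{3/4}\le CR^{1/6}\|v\|_{H^3}^{3/4}.
\]
By H\"older's inequality, $\int_0^T\|v\|_{H^3}^2\,\dd t\ge cR^{20/9}$. The expectation in the statement is therefore at least $c\exp(c\,\hat cR^{20/9}-R^2T/2)$, which tends to infinity with $R$.
\end{proof}

\end{document}
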